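# A Square-Root Barrier for Coordinate-Free Gradient Couplings of Langevin Chains on Normal Distributions, and How to Pass It

Claude

*Autonomous unpublished manuscript*

## Abstract

Neal's circular coupling procedure needs coupled chains that coalesce quickly, and in high dimensions he recommends Metropolis-corrected Langevin updates for this purpose. I determine how well they can work for $n$-dimensional normal distributions with bounded condition number, for two chains started independently at equilibrium. With common random numbers, coalescence takes at least of order $n^{1/2}$ updates, whatever stepsizes are fixed in advance, even if each update is followed by a multi-dimensional random-grid update. With stepsize $n^{-1/5}$ it takes at least $\exp(cn^{1/5})$ updates, although the rejection rate tends to zero. If the spectrum is not concentrated near two values, the same bounds hold for every coordinate-free coupling of the proposals that uses no directions besides the two current states and their gradients, with each proposal then accepted with its usual probability. The exponent $1/2$ is attained.

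I also give a coupling, costing one extra gradient evaluation per update, that coalesces in $O(n^{1/3}\log n)$ updates when the stepsize is a sufficiently small constant multiple of $n^{-1/6}$. At that stepsize, the couplings covered by the lower bound need at least $\exp(cn^{1/3})$ updates.

## 1 Introduction

Circular coupling (Neal 2002) removes the burn-in period from a Markov chain simulation by restarting it from its final state with the same random numbers. Its guarantee assumes that two coupled chains, started independently at equilibrium, are likely to coalesce within half the run. The unbiased estimators of Jacob, O'Leary, and Atchadé (2020) also depend on rapid coalescence. In both settings, one hopes that coalescence takes little longer than a single chain needs to move around the distribution.

For continuous distributions, Neal first brings the chains close together, and then makes them equal with a random-grid Metropolis update. He finds that random-walk Metropolis updates do the first job poorly, because the chains are pushed apart when one accepts and the other rejects. I will call this event a *mismatch*. For Langevin updates, he argues that mismatches are harmless when rejections are rare (his Section 4.3), and he offers Langevin sampling of a normal distribution as a case that should work in very high dimension (his Section 6).

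There is a natural standard for judging this. On product distributions in $n$ dimensions, a Langevin chain with stepsize proportional to $n^{-1/6}$ moves around in order $n^{1/3}$ updates (Roberts and Rosenthal 1998). Chewi, *et al* (2021) prove a corresponding mixing bound for the standard normal from a warm start.

I show that Neal's coupling cannot meet this standard for any normal distribution with bounded condition number. From independent equilibrium starts, its best possible coalescence time is $n^{1/2}$, up to a logarithmic factor. A low rejection rate does not prevent the time from being super-polynomial.

Nor do the usual refinements help. Unless the spectrum is concentrated near two values, the lower bound applies to every coordinate-free coupling of the proposals built from the current states and gradients. This class includes reflection and maximal couplings of the proposals (Heng and Jacob 2019; Bou-Rabee, Eberle, and Zimmer 2020). What these couplings lack is one direction, the Hessian times the gradient. Supplying it reduces the time to $O(n^{1/3}\log n)$, for a suitable stepsize. In this sense, coupling the chain efficiently takes one more derivative than running it.

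The closest earlier work is that of Papp and Sherlock (2022), on random-walk Metropolis. They use high-dimensional limits to show that common random numbers fail to contract, as does reflection on non-spherical targets, and they repair this by aligning the noise along the gradient. My coupling has the same form as theirs, with a different direction. Their gradient-aligned coupling, applied to Langevin proposals, is among those ruled out here.

Contraction of corrected Langevin chains has been proved by Eberle (2014), for semi-implicit proposals, and I follow him in treating joint acceptances and mismatches separately. Bou-Rabee and Oberdörster (2024) obtain coupling bounds when a whole stretch of the run is likely to contain no rejection, which is not so at the stepsizes of interest here. Bounding a whole class of couplings by finding a distance that drifts upward is an idea of Kumar and Ramesh (2001). A different obstruction to Markovian couplings, concerning the long-time rate for kinetic Langevin dynamics, is given by Bou-Rabee, Cox, and Schieven (2026).

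Section 2 defines the couplings and states the two theorems. The lower bound is proved in Section 3, and the upper bounds in Section 4. Section 5 discusses the consequences for circular coupling and what remains open.

## 2 Couplings of Langevin updates

Let $\pi$ be the normal distribution on $\mathbb R^n$ with energy $E(x)=x^TAx/2$, where $A$ is symmetric with eigenvalues in $[1,\Lambda]$. The bound $\Lambda$ is fixed as $n$ grows.

A Langevin update with stepsize $\epsilon$ draws $\xi\sim N(0,I)$ and proposes
$$x^*=x-(\epsilon^2/2)\nabla E(x)+\epsilon\xi=Mx+\epsilon\xi,\qquad M=I-\epsilon^2A/2 .$$
The Metropolis–Hastings acceptance probability is $\alpha(x,\xi)=\min[1,e^{-h(x,\xi)}]$, where
$$h(x,\xi)=E(x^*)-E(x)+\frac{|x-Mx^*|^2-|x^*-Mx|^2}{2\epsilon^2}=\frac{\epsilon^2}{8}\left(|Ax^*|^2-|Ax|^2\right). \tag{1}$$

A multi-dimensional random-grid update is a Metropolis update that proposes the nearest point of a uniformly shifted cubic grid with spacing $2w$. For one chain, the proposed offset is uniform on $[-w,w]^n$. Neal couples these updates by sharing the grid and the uniform variate that decides acceptance.

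An *iteration* consists of one Langevin update, optionally followed by one random-grid update. The values of $\epsilon$ and $w$ may change between iterations, according to a schedule fixed in advance.

### 2.1 Couplings that use only some directions

Let $x$ and $y$ be the states of two chains, and let $\xi$ and $\xi'$ be their noise vectors. I say that a coupling has *level $k$* if the following hold, conditional on the past of both chains:

1. Both $\xi$ and $\xi'$ are standard normal. The pair $(R\xi,R\xi')$ has the same distribution as $(\xi,\xi')$ for every orthogonal matrix $R$ that fixes $A^ix$ and $A^iy$ for all $0\le i<k$.
2. Given $(\xi,\xi')$, the chains accept with probabilities $\alpha(x,\xi)$ and $\alpha(y,\xi')$. The two decisions may be dependent in any way.
3. Each random-grid update has its correct distribution. The two may be dependent in any way.

Common random numbers give a coupling of level 0. Reflection along $x-y$ has level 1. Level 2 allows the gradients, $Ax$ and $Ay$, as well. It includes maximal couplings of the two proposal distributions with independent or reflected residuals, gradient-aligned couplings, and rules that switch among these according to the states.

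For $k=0,1,2$, let $\mathcal P_k$ be the space of polynomials in $\lambda$ spanned by $\lambda^2$ and the $\lambda^i$ with $0\le i<k$. Write $|p|$ for the Euclidean norm of the coefficients of $p$. I will assume that, for some fixed $\delta>0$,
$$\frac1n\operatorname{tr}\,p(A)^2\ \ge\ \delta|p|^2\qquad\text{for all }p\in\mathcal P_k. \tag{2}$$
For $k=0$, this always holds, with $\delta=1$. For $k=1$ or $2$, it says that the spectrum is not concentrated near $k$ values. It holds, for example, when the eigenvalues are evenly spaced in $[1,2]$.

**Theorem 1:** *Let $k\in\{0,1,2\}$, and let $A$ have eigenvalues in $[1,\Lambda]$ and satisfy (2). Start two chains from independent draws from $\pi$, and use any coupling of level $k$. Let $P_N$ be the probability that they are equal after at least one of the first $N$ iterations.*

*a) For every schedule, $P_N\le CN/\sqrt n$.*

*b) If all the stepsizes lie in $[\epsilon_0,\ \ell n^{-1/6}]$, then $P_N\le (CN/\sqrt n)\exp(-cn\epsilon_0^4)$.*

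*The positive constants $c$ and $C$ depend only on $\Lambda$ and $\delta$, and in (b) also on $\ell$.*

For example, with $\epsilon=n^{-1/5}$ the rejection rate is $O(n^{-1/10})$, by (4) and (5) below, but coalescence takes at least $\exp(cn^{1/5})$ iterations. With $\epsilon=\ell n^{-1/6}$, it takes at least $\exp(cn^{1/3})$.

### 2.2 A coupling that uses one more direction

The following procedure defines the new state as a function of the old state and the random numbers $(G,Z,U)$, as circular coupling requires.

**Aligned Langevin update:**

1. Draw $G\sim N(0,1)$, $Z\sim N(0,I)$, and $U\sim\text{Uniform}(0,1)$, independently. All chains share these values.
2. Let $v(x)$ be the unit vector along $\nabla^2E(x)\nabla E(x)=A^2x$, and let $\Pi_x=I-v(x)v(x)^T$.
3. Set $\xi=Gv(x)+\Pi_xZ$.
4. Move to $Mx+\epsilon\xi$ if $U<\alpha(x,\xi)$. Otherwise stay at $x$.

Since $\xi$ is standard normal, each chain is an ordinary Langevin chain. Step (2) needs only one extra gradient, because $\nabla E(x)-\nabla E(Mx)=(\epsilon^2/2)A^2x$. This coupling has level 3.

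**Theorem 2:** *For each $\Lambda$ there is an $\ell_0>0$ such that the following holds for every fixed $\ell\in(0,\ell_0]$, with $C$ depending only on $\Lambda$ and $\ell$. Let $A$ have eigenvalues in $[1,\Lambda]$, and start each of two chains from $\pi$. Perform $m$ Langevin updates, and then one random-grid update with $w=1/n$, coupled in Neal's way. The chains are then equal with probability at least $1-C/\sqrt n$ in each of these cases:*

*a) common random numbers, with $\epsilon=\ell n^{-1/4}$ and $m=\lceil Cn^{1/2}\log n\rceil$;*

*b) aligned updates, with $\epsilon=\ell n^{-1/6}$ and $m=\lceil Cn^{1/3}\log n\rceil$.*

Part (a) shows that Theorem 1(a) is sharp up to a factor of $\log n$. Part (b) shows that Theorem 1 cannot be extended to level 3. It also shows that assumption (2) cannot be dropped, since the aligned coupling has level $k$ whenever $A$ has only $k$ distinct eigenvalues.

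### 2.3 Typical states

In the proofs, $c$ and $C$ are positive constants that may change from line to line, and $n$ is taken to be large. I write $\|Y\|_j=(\mathbb E|Y|^j)^{1/j}$, and $\mathbb E[Y;\mathcal H]$ for the expectation of $Y$ times the indicator of $\mathcal H$. A superscript $+$ marks a value after the update or iteration being considered.

I use the Hanson–Wright inequality (Rudelson and Vershynin 2013) in the following form. If $B$ is symmetric with operator norm at most one, and $Z\sim N(0,I)$, then
$$\mathbb P\left(|Z^TBZ-\operatorname{tr}B|>t\right)\le 2\exp\left(-c\min[t^2/n,\ t]\right). \tag{3}$$

Call a state $x$ *typical* if $|x^TA^ix-\operatorname{tr}A^{i-1}|\le n^{2/3}$ for $i=0,\ldots,4$. Call a noise vector $\xi$ typical if $|\xi^TA^i\xi-\operatorname{tr}A^i|\le n^{2/3}$ for the same $i$. Each chain has distribution $\pi$ at all times. By (3), the probability that any atypical state or noise vector occurs in $N$ iterations is therefore at most $CN\exp(-cn^{1/3})$.

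Expanding (1) gives
$$h(x,\xi)=\mu(x)+s(x)\,v(x)\cdot\xi+\eta(x,\xi), \tag{4}$$
where
$$s(x)=\frac{\epsilon^3}{4}|A^2x|,\qquad \mu(x)=\frac{s(x)^2}{2}+\frac{\epsilon^4}{8}\left(\operatorname{tr}A^2-x^TA^3x\right),$$
$$\eta(x,\xi)=\frac{\epsilon^4}{8}\left(|A\xi|^2-\operatorname{tr}A^2\right)-\frac{\epsilon^5}{8}\,\xi\cdot A^3x .$$
Put $\kappa=\epsilon^3\sqrt n$. For typical $x$,
$$c\kappa\le s(x)\le C\kappa,\qquad |\mu(x)-s(x)^2/2|\le\kappa^{4/3},\qquad \|\eta\|_2\le C(\epsilon+\epsilon^2)\kappa . \tag{5}$$

## 3 Proof of the lower bound

A rough calculation shows what to expect. Chains at distance $r$ have a mismatch with probability about $\epsilon^3r$, and a mismatch adds about $\epsilon^2n$ to $r^2$. A joint acceptance removes about $\epsilon^2r^2$. These effects balance when $r^2$ is about $n\epsilon^4$ times the contribution of one mismatch. When $n\epsilon^4$ is large, coalescence should therefore require a large deviation.

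Ordinary distance will not do for a proof, since a coupling might steer the pair to a position, such as $y=-x$, where mismatches can be avoided. I use instead the *separation*
$$r(x,y)=\min\left\{\,|p(A)x-q(A)y|\ :\ p,q\in\mathcal P_k,\ \ |p|^2+|q|^2=1\,\right\}.$$
For $k=2$, this is the smallest singular value of the matrix with columns $x,Ax,A^2x,y,Ay,A^2y$. It is zero when $x=y$.

By (2), any typical state or typical noise vector, $z$, satisfies
$$c\sqrt n\,|p|\le|p(A)z|\le C\sqrt n\,|p|\qquad\text{for all }p\in\mathcal P_k. \tag{6}$$
In particular, $r\le C\sqrt n$ for typical states. Below, $J$ is the indicator of a mismatch in the Langevin update, and statements about one iteration are conditional on the past.

### 3.1 How the separation changes in one iteration

First, a random-grid update cannot move far in any given direction, whatever its spacing.

**Lemma 1:** *Let $x$ be typical, let $\omega$ be a unit vector, and let $x^+$ result from a random-grid update with any $w$. Then for all $t>0$,*
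$$\mathbb P\left(\sqrt n\,|\omega\cdot(x^+-x)|>t,\ x^+\text{ typical}\right)\le 2e^{-ct}.$$

*Proof.* The proposed offset, $d$, satisfies $\mathbb Ee^{z\cdot d}\le e^{w^2|z|^2/2}$ for all $z$. The probability is therefore at most $2\exp(-t^2/(2nw^2))$, which is enough if $nw^2\le t$.

For $0<\theta\le\min[1,w^{-2}]$, the probability of acceptance is at most
$$\mathbb Ee^{-\theta(d\cdot Ax+|d|^2/2)}\le\left(\mathbb Ee^{-2\theta d\cdot Ax}\right)^{1/2}\left(\mathbb Ee^{-\theta d_1^2}\right)^{n/2}\le\exp\left(C\theta^2w^2n-\theta w^2n/12\right).$$
Taking $\theta$ to be a small constant times $\min[1,w^{-2}]$ gives the bound $\exp(-c\min[nw^2,n])$. This handles the case $nw^2>t$, since the event is empty when $t>Cn$. ∎

Let $\mathcal G$ be the event that both noise vectors and all states visited during an iteration are typical.

**Lemma 2:** *Let $x$ and $y$ be typical, and let $0\le\epsilon\le n^{-1/7}$. There is a random variable $\Gamma\ge0$, with $\mathbb P(\Gamma>t)\le Ce^{-ct}$, such that on $\mathcal G$,*
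$$r^+\ \ge\ \left((1-C\epsilon^2)r^2+c\epsilon^2nJ\right)^{1/2}-(\epsilon+n^{-1/2})\,\Gamma .$$

*Proof.* Let $\mathcal K$ be the span of $A^ix$ and $A^iy$ for $0\le i\le5$. Let $\Gamma_1$ be the sum of the lengths of the projections of $\xi$ and $\xi'$ on $\mathcal K$. Since $\mathcal K$ has dimension at most 12, $\Gamma_1$ has the required tail bound.

Fix $p$ and $q$ as in the definition of $r$, and follow the vector $z=p(A)x-q(A)y$ through the Langevin update. If both chains reject, it is unchanged.

If both accept, it becomes $Mz+\epsilon(p(A)\xi-q(A)\xi')$. For the unit vector $\omega$ along $Mz$, the vectors $p(A)\omega$ and $q(A)\omega$ lie in $\mathcal K$ and have bounded length. Projecting on $\omega$ shows that the new length is at least $(1-\Lambda\epsilon^2/2)|z|-C\epsilon\Gamma_1$.

If only the first chain accepts, the vector becomes $z'+\epsilon p(A)\xi$, where $z'=z-(\epsilon^2/2)Ap(A)x$. As above, the component of $p(A)\xi$ along $z'$ has magnitude at most $C\Gamma_1$. Now if the component of a vector $z_2$ along $z_1$ is $g$, then $|z_1+z_2|\ge(|z_1|^2+|z_2|^2)^{1/2}-2|g|$. So the new length is at least $(|z'|^2+\epsilon^2|p(A)\xi|^2)^{1/2}-C\epsilon\Gamma_1$. By (6),
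$$|z'|^2+\epsilon^2|p(A)\xi|^2\ \ge\ |z|^2-C\epsilon^2\sqrt n\,|p||z|+c\epsilon^2n|p|^2\ \ge\ (1-C\epsilon^2)|z|^2+c\epsilon^2n|p|^2 .$$
Also by (6), $c\sqrt n|q|\le|z|+C\sqrt n|p|$, and hence $n|p|^2\ge cn-|z|^2$. The last display is thus at least $(1-C\epsilon^2)|z|^2+c\epsilon^2n$. The other kind of mismatch is symmetrical.

Finally, consider the random-grid update, and define $\mathcal K$ afresh from the states just before it. The length falls by at most $C$ times the sum of the lengths of the projections of the two displacements on this space. Applying Lemma 1 to an orthonormal basis, this loss is at most $n^{-1/2}\Gamma_2$ on $\mathcal G$, where $\Gamma_2$ has the required tail bound. Neither $\Gamma_1$ nor $\Gamma_2$ depends on $p$ and $q$, so we can minimize over them. ∎

### 3.2 Mismatches cannot be avoided

The next lemma is the only place where the symmetry of the coupling is used. The idea is to find a reflection that the coupling cannot detect, and which changes one chain's acceptance probability much more than the other's.

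**Lemma 3:** *Let $x$ and $y$ be typical, with $r\ge n^{1/4}$. Let $a$ be the larger of $\mathbb E\alpha(x,\xi)$ and $\mathbb E\alpha(y,\xi')$.*

*i) If $\kappa\le\ell^3$, then $\mathbb EJ\ge c\epsilon^3r$, where $c$ may depend on $\ell$.*

*ii) There is a constant $\kappa_0\ge1$ such that if $\kappa_0\le\kappa\le\log n$, then $\mathbb EJ\ge ca\epsilon^3n^{1/4}/\log n-n^{-2}$.*

*iii) If $\kappa>\log n$, then $a\le n^{-2}$.*

*Proof.* Name the chains so that $a=\mathbb E\alpha(y,\xi')$. Consider the component of $A^2y$ orthogonal to $A^2x$ and to all $A^ix$ and $A^iy$ with $i<k$. It has the form $q(A)y-p(A)x$, where $p,q\in\mathcal P_k$ and the coefficient of $\lambda^2$ in $q$ is one. Its length is therefore at least $r$. The unit vector $\omega$ along it satisfies
$$\omega\cdot A^2x=0,\qquad\omega\cdot A^2y\ge r .$$

Let $R=I-2\omega\omega^T$. By the definition of level $k$,
$$\mathbb EJ\ \ge\ \mathbb E|\alpha(x,\xi)-\alpha(y,\xi')|\ =\ \mathbb E|\alpha(x,R\xi)-\alpha(y,R\xi')| .$$
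The triangle inequality now gives
$$2\,\mathbb EJ\ \ge\ \mathbb E|\alpha(y,\xi)-\alpha(y,R\xi)|-\mathbb E|\alpha(x,\xi)-\alpha(x,R\xi)| . \tag{7}$$
The coupling has disappeared from the right side, which involves only one standard normal vector.

For $z=x$ or $z=y$, equation (4) gives
$$h(z,\xi)-h(z,R\xi)=\frac{\epsilon^3}{2}(\omega\cdot\xi)(\omega\cdot A^2z)+\zeta_z, \tag{8}$$
$$\zeta_z=\frac{\epsilon^4}{2}(\omega\cdot\xi)\left[\xi\cdot A^2\omega-(\omega\cdot\xi)|A\omega|^2\right]-\frac{\epsilon^5}{4}(\omega\cdot\xi)(\omega\cdot A^3z).$$
In cases (i) and (ii) we have $\epsilon\le n^{-1/7}$. Hence $|\zeta_z|\le\epsilon^3n^{3/14}\Gamma'$, where $\mathbb P(\Gamma'>t)\le Ce^{-ct}$. Note that $3/14<1/4$.

Write $v$, $s$, $\mu$, and $\eta$ for the quantities in (4) at $y$. Since $\omega\cdot v>0$, we have $\omega\cdot\xi=(v\cdot\xi)\cos\theta+G'\sin\theta$, with $\theta\in[0,\pi/2]$ and $G'$ a standard normal variate independent of $v\cdot\xi$. So given any value of $v\cdot\xi$ that is at least $1$, the event $\omega\cdot\xi\ge1$ has probability at least $\mathbb P(G'\ge1)$. The same holds with the signs reversed.

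*Case (i).* Here $|\mu|\le C\kappa$, $s\ge c\kappa$, and $\epsilon^3r\le C\kappa$. For a constant $g_0\ge1$, consider the event
$$g_0\le v\cdot\xi\le g_0+1,\qquad\omega\cdot\xi\ge1,\qquad|\eta|\le\kappa,\qquad|\zeta_y|\le\epsilon^3r/4 .$$
It has probability at least $c$, since the last two conditions fail with probability $o(1)$. If $g_0$ is large enough, then on this event
$$\epsilon^3r/4\le h(y,\xi)\le C,\qquad h(y,R\xi)\le h(y,\xi)-\epsilon^3r/4 .$$
The first term on the right of (7) is thus at least $c\epsilon^3r$. The second is at most $\mathbb E|\zeta_x|=o(\epsilon^3r)$.

*Case (ii).* By (5), we can choose $\kappa_0$ so that $s\ge8$ and $s^2/4\le\mu\le s^2$. The density of $h_0=\mu+s\,v\cdot\xi$ is
$$\psi(t)=\psi(0)\exp\left(\mu t/s^2-t^2/(2s^2)\right).$$
Since $\min[1,e^{-t}]\,e^{\mu t/s^2}\le1$, we get $\mathbb E\min[1,e^{-h_0}]\le Cs\psi(0)$. Outside an event of probability at most $n^{-3}$, we have $|\eta|\le1/2$ and $\Gamma'\le\log^2n$. It follows that $a\le C\psi(0)\log n+n^{-3}$.

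The event $1\le h_0\le2$ has probability at least $c\psi(0)$, and it implies $v\cdot\xi\le-1$. So its intersection with $\omega\cdot\xi\le-1$ also has probability at least $c\psi(0)$. On this intersection, apart from the exceptional event,
$$1/2\le h(y,\xi)\le5/2,\qquad h(y,R\xi)\ge h(y,\xi)+\epsilon^3n^{1/4}/4 .$$
As $\epsilon^3n^{1/4}\le1$, the first term on the right of (7) is at least $ca\epsilon^3n^{1/4}/\log n-Cn^{-3}$.

For the second term, $\log\alpha$ is a 1-Lipschitz function of $h$, so
$$|\alpha(x,\xi)-\alpha(x,R\xi)|\le|\zeta_x|\left(\alpha(x,\xi)+\alpha(x,R\xi)\right).$$
The second term is therefore at most $2a\epsilon^3n^{3/14}\log^2n+n^{-3}$, and (ii) follows.

*Case (iii).* Now $\mu\ge c\kappa^2$. By (4), $h-\mu$ is the sum of two normal terms, with standard deviations at most $C\kappa$ and $C\epsilon^2\kappa$, and a centred quadratic form. We have $\kappa/\epsilon^2\ge n^{1/3}$ and $\kappa^2/\epsilon^4\ge n^{2/3}$. Normal tail bounds and (3) then show that each of the three terms exceeds $\mu/6$ in magnitude with probability at most $2\exp(-c\log^2n)$. When none does, $\alpha\le e^{-\mu/2}$. ∎

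### 3.3 Completing the proof of Theorem 1

For part (a), set $\epsilon_0=n^{-1/4}$ and $\ell=\kappa_0^{1/3}$. For part (b), we may assume $\epsilon_0\ge n^{-1/4}$, since otherwise (b) follows from (a). In both cases define
$$L=n\epsilon_0^4\ge1,\qquad S=r^2/(n\epsilon_0^2).$$
I claim that for typical states with $S\ge1$, and any permitted stepsize,
$$\mathbb E[e^{-S^+};\mathcal G]-e^{-S}\ \le\ Cn^{-1/2}e^{-cL}. \tag{9}$$
Note that $S\ge1$ implies $r\ge n^{1/4}$, so Lemma 3 applies.

Suppose first that $\epsilon\le n^{-1/7}$. Put $\bar\epsilon=\max[\epsilon,\epsilon_0]$ and $b=\bar\epsilon/\epsilon_0$. Let $J'=J$ if $\epsilon\ge\epsilon_0$, and $J'=0$ otherwise. On $\mathcal G$, Lemma 2 gives
$$\sqrt{S^+}\ge\left((1-C\bar\epsilon^2)S+cJ'\right)^{1/2}-2b\Gamma/\sqrt n,$$
and consequently
$$S^+\ge S-X+cJ',\qquad X=C\bar\epsilon^2S+Cb\sqrt{S/n}\;\Gamma . \tag{10}$$
Since $1\le S\le C/\epsilon_0^2$ and $n^{-1/2}\le\epsilon_0^2$, the factor $b\sqrt{S/n}$ is at most $\bar\epsilon^2S$, and also at most $C\bar\epsilon=o(1)$. Hence $\mathbb Ee^X\le e^t$, where $t=C\bar\epsilon^2S\le S/2$. Because $X\ge0$, the left side of (9) is at most
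$$e^{-S}\left(e^t-1-c_1\mathbb EJ'\right) \tag{11}$$
for a constant $c_1\in(0,1)$. There are three ranges of stepsize to consider. Only the first occurs in part (b).

*Stepsizes with $\kappa\le\ell^3$.* Let $\gamma\in(0,1)$ be a small constant. If $\epsilon\ge\epsilon_0$ and $S\le\gamma b^2L$, Lemma 3(i) gives
$$\mathbb EJ\ \ge\ c\epsilon^2\sqrt{b^2LS}\ \ge\ c\gamma^{-1/2}\epsilon^2S .$$
For small enough $\gamma$, we get $c_1\mathbb EJ\ge2t$. This forces $t\le1/2$, so $e^t-1\le2t$, and (11) is not positive.

Otherwise $S\ge\gamma b^2L$. (If $\epsilon<\epsilon_0$, we are in part (a), and $b=L=1$.) Then $\bar\epsilon^2=b^2\sqrt{L/n}\le S/(\gamma\sqrt n)$, so (11) is at most
$$te^{t-S}\ \le\ Cn^{-1/2}S^2e^{-S/2}\ \le\ Cn^{-1/2}e^{-\gamma L/4}.$$
This argument includes $\epsilon=0$, when only the random-grid update acts.

*Stepsizes with $\kappa_0<\kappa\le\log n$.* If $S\ge\log n$, then (11) is at most $e^{-S/2}\le n^{-1/2}$. So suppose $S<\log n$. The event that both Langevin proposals are rejected contributes at most $Cn^{-1/2}$ to the left side of (9), by the case $\epsilon=0$. Its complement has probability at most $2a$, and $X\le C\epsilon^2(1+\Gamma)\log n$. Using (10), and splitting according to whether $\Gamma\le\log^2n$, the complement contributes at most
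$$e^{-S}\left(Ca\epsilon^2\log^3n-c_1\mathbb EJ+n^{-2}\right).$$
Since $\epsilon n^{1/4}\ge n^{1/12}$, Lemma 3(ii) bounds this by $Cn^{-2}$.

*Stepsizes with $\kappa>\log n$.* By Lemma 3(iii), both proposals are rejected except with probability at most $2n^{-2}$. So (9) again follows from the case $\epsilon=0$.

This proves (9). Now stop the process when $S$ first falls below one. Let $Y_j$ be the value of $e^{-S}$ for the stopped process after $j$ iterations, set to zero if that process has met an atypical state or noise vector. By (9),
$$\mathbb EY_N\le\mathbb EY_0+CNn^{-1/2}e^{-cL}.$$

The initial states are independent. Except with probability $C\exp(-cn^{1/3})$, they are typical and satisfy $|x^TA^iy|\le n^{2/3}$ for $i=0,\ldots,4$. In that case (6) gives $r^2\ge cn$, and so $S\ge cn^{1/3}$. Thus $\mathbb EY_0\le C\exp(-cn^{1/3})$.

If the chains coalesce by time $N$ and nothing atypical occurs, then $Y_N\ge e^{-1}$. Therefore
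$$P_N\le CNn^{-1/2}e^{-cL}+CN\exp(-cn^{1/3}).$$
Since $L\le\ell^4n^{1/3}$, the second term can be absorbed in the first by reducing $c$. ∎

## 4 Proof of the upper bounds

In the aligned update, $v(x)\cdot\xi$ equals $G$ in every chain, which removes the main source of mismatches in (4). The difference between $\mu(x)$ and $\mu(y)$ remains. Bounding it by a multiple of $|x-y|$ would lose a factor of $\sqrt n$, so I track the relevant quadratic forms directly.

Until Section 4.4, constants depend only on $\Lambda$. I take $\ell\le1$, and $n$ large depending on $\ell$.

### 4.1 A distance that includes quadratic forms

Let $B=(\Lambda I-A)/(\Lambda-1/2)$. Its operator norm is at most $\tau=(\Lambda-1)/(\Lambda-1/2)<1$. The sequence
$$Q(x)=\left(x^TB^ix\right)_{i\ge0}$$
is therefore square-summable, and I write $|\cdot|$ for the Euclidean norm of such sequences. In this section, a typical state must also satisfy
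$$|x^TB^iAx-\operatorname{tr}B^i|\le(i+1)\tau^in^{2/3}\qquad\text{for all }i\ge0 .$$
By (3) and a union bound, this also fails with probability at most $C\exp(-cn^{1/3})$.

Put $\Delta=x-y$ and $D=Q(x)-Q(y)$. Inserting a factor $B$ in every quadratic form shifts the sequence by one place, an operation of norm one. Since $A=\Lambda I-(\Lambda-1/2)B$, any polynomial $f$ of bounded degree and coefficients satisfies
$$\left|\left(x^TB^if(A)x-y^TB^if(A)y\right)_{i\ge0}\right|\le C|D| . \tag{12}$$
In particular, $|\mu(x)-\mu(y)|\le C\epsilon^4|D|$.

Moreover, $M=(1-\Lambda\epsilon^2/2)I+(\Lambda-1/2)(\epsilon^2/2)B$, with non-negative coefficients that sum to $1-\epsilon^2/4$. Hence $\tilde D=Q(Mx)-Q(My)$ satisfies
$$|\tilde D|\le(1-\epsilon^2/4)^2|D| . \tag{13}$$

The distance that will contract is
$$V=\left(|\Delta|^2+\beta|D|^2\right)^{1/2},$$
where $\beta=\epsilon^2$ in case (a), and $\beta\le1$ is a small constant in case (b).

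In Sections 4.2 and 4.3, $x$ and $y$ are typical. We then have
$$|v(x)-v(y)|\le C|\Delta|/\sqrt n,\qquad\|\xi-\xi'\|_4\le C|\Delta|/\sqrt n,\qquad\big||A^2x|-|A^2y|\big|\le C|D|/\sqrt n . \tag{14}$$
The first and third bounds use $|A^2x|\ge c\sqrt n$, and the third also uses (12). The second is trivial in case (a). In case (b) it follows from
$$\xi-\xi'=\big(G-v(x)\cdot Z\big)\big(v(x)-v(y)\big)-\big((v(x)-v(y))\cdot Z\big)\,v(y).$$

### 4.2 When both chains accept

Let $\mathcal H$ be the event that both chains accept. By (4) and (5), its complement has probability at most $C\kappa$, which is less than $1/2$ if $\ell$ is small. I will show that
$$\mathbb E[(V^+)^2-V^2;\mathcal H]\le-c\epsilon^2V^2 . \tag{15}$$

*Case (a).* On $\mathcal H$, we have $\Delta^+=M\Delta$ and $D^+=\tilde D+2\epsilon F$, where $F_i=\xi\cdot B^iM\Delta$. The sequence $F$ has mean zero, and $\|F\|_2\le C|\Delta|$. Applying the Cauchy–Schwarz inequality on the complement of $\mathcal H$ gives $|\mathbb E[F;\mathcal H]|\le C\sqrt\kappa\,|\Delta|$. With (13), the left side of (15) is at most
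$$-c\epsilon^2V^2+C\epsilon^2\left(\sqrt\kappa\,\epsilon|D||\Delta|+\epsilon^2|\Delta|^2\right).$$
Since $\epsilon|D||\Delta|\le V^2$, and both $\kappa$ and $\epsilon$ tend to zero, (15) follows.

*Case (b).* On $\mathcal H$, we have $\Delta^+=M\Delta+\epsilon(\xi-\xi')$. Since $n^{-1/2}=o(\epsilon)$, (14) gives
$$\mathbb E[|\Delta^+|^2-|\Delta|^2;\mathcal H]\le-c\epsilon^2|\Delta|^2 . \tag{16}$$
Also $D^+=\tilde D+2\epsilon F+F'$, where now
$$F_i=Z\cdot\left(\Pi_xB^iMx-\Pi_yB^iMy\right),$$
$$F_i'=2\epsilon G\left(\frac{x^TB^iMA^2x}{|A^2x|}-\frac{y^TB^iMA^2y}{|A^2y|}\right)+\epsilon^2\left(\xi^TB^i\xi-\xi'^TB^i\xi'\right).$$
The sequences of numerators in $F'$ have norm at most $Cn$, and by (12) they differ by at most $C|D|$ in norm. Together with (14) and the bound $\tau^i$ on the norm of $B^i$, this gives
$$\|F\|_2\le C|\Delta|,\qquad\|F'\|_2\le C\epsilon n^{-1/2}|D|+C\epsilon^2|\Delta| .$$

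We must also show that acceptance hardly biases $F$. Replacing $Z$ by $-Z$ negates $F$, and reduces $h(x,\xi)$ by
$$\frac{\epsilon^4}{2}\,G\,A^2v(x)\cdot\Pi_xZ-\frac{\epsilon^5}{4}\,A^3x\cdot\Pi_xZ .$$
This has $\|\cdot\|_2$ norm at most $C(\epsilon^4+\epsilon^5\sqrt n)\le C\epsilon^2$, and the same holds for $y$. Given $G$ and $Z$, the probability of $\mathcal H$ is $\min[\alpha(x,\xi),\alpha(y,\xi')]$, so it too changes by at most $C\epsilon^2$ in this norm. Averaging over the two signs of $Z$ gives $|\mathbb E[F;\mathcal H]|\le C\epsilon^2|\Delta|$.

Expanding $|D^+|^2$, we obtain
$$\begin{aligned}\mathbb E[|D^+|^2-|D|^2;\mathcal H]&\le-c\epsilon^2|D|^2+C|D|\left(\epsilon^2|\Delta|+\epsilon n^{-1/2}|D|\right)+C\epsilon^2|\Delta|^2\\&\le-c\epsilon^2|D|^2+C\epsilon^2|\Delta|^2 .\end{aligned}$$
Adding $\beta$ times this to (16) proves (15), provided $\beta$ is a small enough constant.

In both cases, the inequality $V^+-V\le((V^+)^2-V^2)/(2V)$ turns (15) into
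$$\mathbb E[V^+-V;\mathcal H]\le-c\epsilon^2V . \tag{17}$$

### 4.3 When only one chain accepts

If only the first chain moves, $V$ increases by at most $|x^*-x|+|Q(x^*)-Q(x)|$. Entry $i$ of $Q(x^*)-Q(x)$ is
$$2\epsilon\,\xi\cdot B^iMx+\epsilon^2\left(\xi^TB^i\xi-x^TB^iAx\right)+\frac{\epsilon^4}{4}\,x^TB^iA^2x .$$
Since $x$ is typical and $\epsilon\le n^{-1/6}$, this bound on the increase has $\|\cdot\|_2$ norm at most
$$C\left(\epsilon\sqrt n+\epsilon^2n^{2/3}+\epsilon^4n\right)\le C\epsilon\sqrt n .$$
The same is true for the second chain.

The chains share $U$, so given the noise vectors, a mismatch has probability at most $|g|$, where $g=h(x,\xi)-h(y,\xi')$. By the Cauchy–Schwarz inequality,
$$\mathbb E[V^+-V;\,J=1]\le C\epsilon\sqrt n\,\|g\|_2 . \tag{18}$$

In case (a), $g=\mu(x)-\mu(y)+(\epsilon^3/4)\,\xi\cdot A^2M\Delta$. Hence $\|g\|_2\le C\epsilon^3V$, and (18) is at most $C\ell^2\epsilon^2V$.

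In case (b),
$$g=\mu(x)-\mu(y)+\big(s(x)-s(y)\big)G+\eta(x,\xi)-\eta(y,\xi').$$
By (14), $|s(x)-s(y)|\le C\epsilon^3|D|/\sqrt n$ and $\|\eta(x,\xi)-\eta(y,\xi')\|_2\le C\epsilon^4|\Delta|$. Hence $\|g\|_2\le C\epsilon^4V$, and (18) is at most $C\ell^3\epsilon^2V$. This extra factor of $\epsilon$ is what alignment gains.

### 4.4 Completing the proof of Theorem 2

When both chains reject, $V$ is unchanged. If $\ell_0$ is small enough, (17) and (18) therefore give $\mathbb EV^+\le(1-c\epsilon^2)V$ for typical states. For such states, $V\le Cn$. After $m=\lceil C\epsilon^{-2}\log n\rceil$ updates, we thus have
$$\mathbb E\left[\,|\Delta|\,;\ \text{all states so far typical}\,\right]\le n^{-2}.$$

Given $\Delta$, a shared grid with $w=1/n$ yields different proposals with probability at most $\sum_i|\Delta_i|/(2w)\le n^{3/2}|\Delta|/2$. From a typical state, the proposed offset $d$ is rejected with probability at most
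$$\mathbb E|d\cdot Ax|+\mathbb E\,d^TAd/2\ \le\ C/\sqrt n .$$
Adding these probabilities to that of meeting an atypical state proves the theorem. ∎

## 5 Discussion

For the distributions and couplings in Theorem 1, Neal's coalescence condition cannot hold for a run of $N=o(n^{1/2})$ iterations. His diagnostics will reflect this, even if initial states are drawn from $\pi$ itself. An auxiliary chain and the original chain are then independent draws from $\pi$ at the time the auxiliary chain starts. If both join the wrapped-around chain before time $N$, they must meet each other, which has probability tending to zero.

Theorem 2(b) verifies the coalescence condition with $O(n^{1/3}\log n)$ updates. For stepsizes of order at most $n^{-1/6}$, no coupling of any level can improve on the exponent $1/3$. The initial states are of order $n^{1/2}$ apart along the line joining them. While the states remain typical, one iteration moves a chain along that line by an average distance of only $O(n^{1/6})$, with Lemma 1 bounding the random-grid part.

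The rejection rate is thus a poor guide to tuning coupled Langevin chains. It is governed by $n\epsilon^6$, whereas coalescence under common random numbers is governed by $n\epsilon^4$. These are statements about large $n$, with constants that I have not estimated, and they do not conflict with Neal's nine-dimensional experiments.

The lower bound has limits. It does not cover single-component updates or Langevin updates with persistent momentum. Nor does it cover couplings that use a preferred coordinate system, remember earlier gradient directions, look ahead in time, or couple whole transition kernels in the manner of Wang, O'Leary, and Jacob (2021).

Theorem 2(b) requires $\ell$ to be small, so it gives the optimal order of stepsize but need not reach the optimal constant. Whether aligned updates coalesce quickly for every fixed $\ell$ remains open. So does the case of non-normal targets, where the leading term in the acceptance ratio also involves a cubic form in the noise, and aligning one direction may not be enough.
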